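# Seeded Parsimonious Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the parsimonious labeling problem of Dokania and Kumar, each clique pays the *diversity* of the labels that it uses. We ask how far their multiplicative bound can be improved when the only unary information is a set of *seeds*, that is, variables with prescribed labels. For $k$ labels and cliques of size at most $M$, let

$$\beta(M,k)=\max_{h=1,2,\dots}\ \min\{M^{h/(h+1)},\ k^{1/(2h+2)}\}.$$

We prove three results. First, we construct diversities for which the local linear programming relaxation has integrality gap $\beta(M,k)$, up to factors polylogarithmic in $k$. Under the Unique Games Conjecture, the same factor is NP-hard to achieve. For $M\ge\sqrt k$ this lower bound is $\Omega(k^{1/4})$. Second, we match it in expectation, again up to polylogarithmic factors, with a randomized algorithm that runs in polynomial time when the diversity is given as a table. Third, we show unconditionally that, for large cliques, it is necessary to read the diversity. Choosing among subexponentially many labelings computed from the induced metric loses $\Omega(\sqrt k)$, and polynomially many evaluations of the diversity lose $\Omega(k^{1/3})$.

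## 1. Introduction

Many vision tasks ask for a labeling that minimizes a sum of unary and clique potentials. Dokania and Kumar [6] proposed clique potentials that are proportional to a diversity, which extends a metric from pairs of labels to sets of labels. With $k$ labels and cliques of size at most $M$, their multiplicative bound has order $k\log k\cdot\min(M,k)$. The factor $k$ comes from replacing the diversity by a diameter. The factor $\log k$ comes from a tree embedding, and the last factor comes from the $P^n$ Potts model.

A polynomial loss is known to be necessary for arbitrary unary potentials, even for the $P^n$ Potts model [15]. However, that lower bound depends on unary potentials that confine each variable to a list of labels. In interactive segmentation or inpainting, the unary information can be much simpler: some variables are known and the others are free. For such seeded instances the $P^n$ Potts model has a 2-approximation, and metric labeling has a sublogarithmic one. Neither special case excludes a logarithmic bound for every diversity.

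We show that general diversities are themselves a polynomial obstacle, and we determine its size. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time bound for seeded instances with a tabulated diversity is $\beta(M,k)$, up to factors polylogarithmic in $k$. This function is a staircase. As $k$ grows, it depends alternately on $k$ alone and on $M$ alone.

| Range of $k$ | $k\le M^2$ | $M^2$ to $M^3$ | $M^3$ to $M^4$ | $M^4$ to $M^{16/3}$ | $M^{16/3}$ to $M^6$ | $\cdots$ |
|---|---|---|---|---|---|---|
| $\beta(M,k)$ | $k^{1/4}$ | $M^{1/2}$ | $k^{1/6}$ | $M^{2/3}$ | $k^{1/8}$ | $\cdots$ |

The index $h$ counts scales. Our construction uses $h$ families of cliques, arranged so that every distance by which the variables might move from their seeds is penalized. Our algorithm looks for a scale at which the label set grows slowly. If there is no such scale nearby, then $M$ and $k$ are large enough for essentially this construction to fit.

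## 2. Related Work

For $M=2$, the seeded problem is Karzanov's 0-extension problem. Fakcharoenphol et al. [8] gave an $O(\log k/\log\log k)$ approximation. Replacing each clique by a star therefore gives $O(M\log k/\log\log k)$ for any diversity. Karloff et al. [12] proved an $\Omega(\sqrt{\log k})$ gap for the local relaxation, and Chen and Zhu [5] recently improved it to $\Omega(\log^{1-\varepsilon}k)$. To our knowledge, the resulting hardness was the strongest known for seeded instances with any clique size. As in these works, we tie each variable to its own seed and spread it fractionally over nearby labels. The construction in [5] also uses several levels. Our polynomial gap comes from a new ingredient, a hierarchy of cheap label sets with small overlaps.

The seeded $P^n$ Potts model is hypergraph multiway cut, whose Unique Games threshold is $2-2/k$ [4, 7]. With label lists and $M=k$, Mirzakhani and Vondrák [15] proved that the threshold rises to $k-1$. Theorem 2 shows that no diversity with seeds produces a gap of that order.

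Diversities are due to Bryant and Tupper [1, 2]. Our hard example is a hypergraph Steiner diversity in their sense. Jozefiak and Shepherd [11] embedded diameter diversities into $\ell_1$ with logarithmic distortion. They also proved limits on embeddings that evaluate a diversity only on small sets.

We borrow several techniques. The passage from a gap to hardness follows Manokaran et al. [14] and Ene et al. [7]. Our random hierarchy is that of [3, 9]. Our greedy choice of representatives adapts the universal set cover algorithm of Jia et al. [10]. The hidden-set argument for Theorem 3 follows Svitkina and Fleischer [18].

## 3. Preliminaries

**Diversities.** Let $\mathcal L$ be a set of $k$ labels. A diversity is a monotone function $\delta:2^{\mathcal L}\to\mathbb R_{\ge0}$ that vanishes exactly on sets of size at most one and satisfies

$$\delta(A\cup A')\le\delta(A)+\delta(A')\quad\text{whenever }A\cap A'\ne\emptyset. \tag{1}$$

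This is equivalent to the definition in [6]. The induced metric is $d(l,l')=\delta(\{l,l'\})$. Applying (1) twice gives

$$\delta(A\cup A')\le\delta(A)+\delta(A')+d(l,l')\quad\text{for }l\in A,\ l'\in A'. \tag{2}$$

We refer to (2) as *attaching* $A'$ to $A$. The diameter diversity of a metric assigns to each set its diameter.

**The energy.** We are given variables $\mathcal V$ and a family $\mathcal C$ of subsets of $\mathcal V$, called cliques, with weights $w_c\ge0$. Writing $\Gamma(\mathbf x_c)$ for the set of labels used on $c$, the energy is

$$E(\mathbf x)=\sum_{i\in\mathcal V}\theta_i(x_i)+\sum_{c\in\mathcal C}w_c\,\delta(\Gamma(\mathbf x_c)).$$

Throughout, $M,k\ge2$ and $m=\min(M,k)$. The *table* of $\delta$ lists its values on all sets of size at most $m$. It has polynomial size if $M$ or $k$ is fixed.

**The local relaxation.** The relaxation chooses a distribution $\mu_i$ on labels for each variable. For each clique it chooses a distribution $\mu_c$ on labelings of $c$ with marginals $\mu_i$. It minimizes the sum of the expected potentials. The integrality gap of an instance is its minimum energy divided by the value of the relaxation.

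**Unique Games.** An instance is a bipartite graph with a probability distribution on its edges and a permutation $\sigma_e$ of $[q]$ for each edge $e=(v,w)$. An assignment $a$ satisfies $e$ if $a(v)=\sigma_e(a(w))$. Khot's conjecture [13] says that for each $\xi>0$ there is a $q$ for which it is NP-hard to distinguish value at least $1-\xi$ from value at most $\xi$. A proof was announced in [17]. We state the conjecture as a hypothesis wherever we use it.

## 4. Seeded Parsimonious Labeling

**Definition 1.** A variable $i$ is *free* if $\theta_i\equiv0$. It is a *seed* if $\theta_i$ is zero on one label and infinite on the others. An instance is *seeded* if each variable is free or a seed.

For a seeded instance, the unary part of any finite energy is zero. Hence the multiplicative bound of [6] coincides with the usual approximation ratio. A data term $w\,d(x_i,y_i)$, for an observed label $y_i$, can be written as a pairwise clique joining $i$ to a seed. The model therefore covers denoising and inpainting with such data terms. It does not cover arbitrary data terms, such as the squared differences used in [6].

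We write

$$\beta_h=\min\{M^{h/(h+1)},k^{1/(2h+2)}\},\qquad \beta=\beta(M,k)=\max_{h\ge1}\beta_h .$$

Note that $1<\beta<m$, and that $\beta=\beta_1=k^{1/4}$ when $M\ge\sqrt k$.

## 5. The Hierarchical Lower Bound

Fix integers $h\ge1$, $R\ge8$ and $t\ge16$ such that

$$t^h\ge R,\qquad t\ge h\log_2(R^2t). \tag{3}$$

Put $b=Rt$ and $n=R^2t$, and let $\Sigma$ be a set of size $n$.

**Labels.** Let $U=\Sigma^h$ and $\mathcal L=[R]\times U$. A label has coordinates $0,1,\dots,h$, where coordinate $0$ lies in $[R]$. For distinct labels put $d(l,l')=t^j$, where $j$ is the largest coordinate in which they differ. This is an ultrametric.

**Groups.** We use $n^h$ partitions of $\Sigma$, each into $R$ blocks of size $b$, with the following property.

> **(P1)** Blocks from different partitions share at most $6t$ elements.

A *level-$j$ group* is a subset of $U$ in which $u_j$ ranges over one block and all other coordinates are fixed. For $j=1$, we allow every block of the first $n$ partitions. For each $2\le j\le h$, we assign distinct partitions to the tuples $(u_1,\dots,u_{j-1})$ and allow the blocks of the assigned partition.

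Let $\mathcal G_j$ be the family of level-$j$ groups. All $u\in U$ lie in the same number of these groups. Moreover, if two distinct level-$j$ groups agree in all coordinates above $j$, then their blocks share at most $6t$ elements.

**Patterns.** For each group $G$ and each $u\in G$ we fix a permutation $\pi_{G,u}$ of $[R]$. The *patterns* of $G$ are the label sets

$$Z(G,a)=\{(\pi_{G,u}(a),u):u\in G\},\qquad a\in[R].$$

Above level one the permutations are arbitrary. At level one they have the following property.

> **(P2)** Let $z:U\to[R]$, and for $G\in\mathcal G_1$ let $W_G\subseteq[R]$ have size at most $R/4$. Then at most half of the pairs $(G,u)$ with $u\in G\in\mathcal G_1$ satisfy $z(u)\in\pi_{G,u}(W_G)$.

Lemma 1 in the Appendix shows that such partitions and permutations exist.

**The diversity.** A *generator* is a pair of labels or a pattern. Its *price* is its $d$-diameter, so a level-$j$ pattern has price $t^j$. For $|A|\ge2$, let $\delta(A)$ be the least total price of a family of generators that covers $A$ and has a connected intersection graph. For $|A|\le1$, let $\delta(A)=0$.

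This function is monotone and satisfies (1), so it is a diversity. Since prices are diameters, the triangle inequality shows that its induced metric is $d$.

**The instance.** Each $u\in U$ is a free variable. A pairwise clique of weight $1/|U|$ joins it to a seed with label $(1,u)$. Each $G\in\mathcal G_j$ is a clique of weight $1/(t^j|\mathcal G_j|)$.

The level-one groups penalize variables that stay within distance one of their seeds. For $j\ge2$, the level-$j$ groups penalize variables that move by $t^{j-1}$. The seeds penalize variables that move by $t^h$. This leads to the following bound.

**Theorem 1.** *For all integers $M,k\ge2$ and $h\ge1$, there is a diversity on at most $k$ labels, with an ultrametric induced metric, such that the following hold for seeded instances with cliques of size at most $M$.*

1. *Some instance has integrality gap at least $\beta_h/(1200h^3)$.*
2. *Under the Unique Games Conjecture, a multiplicative bound of $\beta_h/(1200h^3)$ is NP-hard to achieve.*

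*A suitable $h$ makes this factor $\Omega(\beta/\log^3 m)$. For $M\ge\sqrt k$, the choice $h=1$ gives $k^{1/4}/1200$.*

The proof is in Appendices A.1 and A.2.

## 6. The Hierarchical Rounding Algorithm

### 6.1. Rounding for a Tabulated Diversity

In this subsection $R=\lceil\beta\rceil$ and $g=m/R$. Thus $R\ge2$ and $g\ge1$.

**Hierarchies.** A *hierarchy* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_J$ of $\mathcal L$, each refining the next, from the singletons to $\{\mathcal L\}$. We view it as a tree. A node $p$ at level $j$ has a label set $\mathcal L^p$ and a *scale* $s(p)=2^j$. Every node counts as its own ancestor.

For $|A|\ge2$, let $\Delta(A)$ be the scale of the lowest node containing $A$. For $|A|\le1$, let $\Delta(A)=0$. Then $\Delta$ is a diversity.

We sample a hierarchy in which $\Delta$ dominates $d$ on pairs (Lemma 3), and replace $\delta$ by the diversity $\max(\delta,\Delta)$. After this replacement,

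$$\delta(A)\ge\Delta(A)\ \text{ for all }A,\qquad d(l,l')=\Delta(\{l,l'\}). \tag{4}$$

**Good nodes.** A node $p$ is *small* if $|\mathcal L^p|\le R$, and *large* otherwise. It is *good* if every ancestor $Q$ with $s(Q)\le g\,s(p)$ satisfies

$$\frac{|\mathcal L^Q|}{s(Q)}\le R^2\,\frac{|\mathcal L^p|}{s(p)}. \tag{5}$$

The root is good. Let $K(p)$ be the lowest good ancestor of $p$. Algorithm 1 gives each good node a representative from its own label set.

> **Algorithm 1: Choosing representatives.** Do the following for each scale $f$.
>
> 1. Go through the stages $s=f,2f,4f,\dots$ with $s\le gf$, in increasing order.
> 2. At stage $s$, look for a set $Z$ with $|Z|\le m$ and $\delta(Z)\le s$ that meets at least $Rs/f$ good nodes of scale $f$ having no representative. Give each of those nodes a representative in $Z$. Repeat until no such set exists.
> 3. After the last stage, give the remaining good nodes of scale $f$ arbitrary representatives.

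**Small nodes.** Order the labels so that every node is an interval. Suppose that $p$ is small and $\mu_i(\mathcal L^p)>1/2$. For a prefix $I$ of $\mathcal L^p$, put

$$H_i(I)=\mu_i(I)-\frac{|I|}{4R}.$$

Given $\omega\in(0,1/4]$, the *descent* of $i$ starts at $p$. It repeatedly moves to the first child $p'$ for which the prefix ending at the last label of $p'$ has $H_i\ge\omega$. Lemma 5 shows that the descent reaches a leaf.

> **Algorithm 2: Rounding for seeded parsimonious labeling.**
>
> 1. Solve the local relaxation.
> 2. Sample a hierarchy, replace $\delta$ by $\max(\delta,\Delta)$, and run Algorithm 1.
> 3. Draw $\tau\in[1/2,3/4]$ and $\omega\in(0,1/4]$ uniformly and independently.
> 4. For each variable $i$, let $p_i$ be the lowest node with $\mu_i(\mathcal L^{p_i})>\tau$.
> 5. If $p_i$ is large, label $i$ with the representative of $K(p_i)$. Otherwise label it by the descent from $p_i$.

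The nodes of mass greater than $\tau$ form a path from the root, so $p_i$ is well defined. For a seed, $p_i$ is the leaf of its prescribed label.

**Theorem 2.** *For every seeded instance with $k$ labels and cliques of size at most $M$, the expected energy of Algorithm 2 is at most $O(\beta(M,k)\log k\,\log^2m)$ times the value of the local relaxation. The running time is polynomial in the sizes of the instance and of the table of $\delta$.*

The proof is in Appendix A.3.

### 6.2. Restricted Access to the Diversity

Algorithm 2 reads the whole table. The algorithm of [6] instead computes putative labelings from the induced metric, and uses the rest of $\delta$ only to select one of them. The next theorem shows that no such scheme with a subexponential number of labelings reaches the exponent $1/4$. Nor does any algorithm that evaluates $\delta$ polynomially many times.

**Theorem 3.** *Let $R\ge2$ be an integer. The following hold for seeded instances with cliques of size at most $R^2$, and for randomized algorithms with unlimited running time.*

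1. *Let $k=2R^2$. Suppose that an algorithm knows only the induced metric of $\delta$ while it generates at most $\frac12e^{k/32}$ labelings, and then returns one of them. Its expected multiplicative bound is at least $\sqrt k/230$.*
2. *Let $k=R^3$. An algorithm that evaluates $\delta$ on at most $2^R$ adaptively chosen sets has expected multiplicative bound at least $k^{1/3}/40$.*

The proof is in Appendix A.4.

## 7. Discussion

With seeds, diameter diversities admit an $O(\log k)$ bound for every clique size (see the remark after Lemma 4). Thus the polynomial loss in Theorem 1 is caused by the difference between a diversity and its diameter. Theorems 1 and 2 determine the worst integrality gap up to polylogarithmic factors.

We have not determined those factors, or the best exponents in the two models of Theorem 3. It is also open whether graph cuts can replace the linear program in Algorithm 2.

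## Appendix A. Proofs of the Theorems

We use two standard bounds for a sum $X$ of $\nu$ independent indicator variables. If $\mathbb EX\le a$, then $\Pr[X\ge6a]\le2^{-6a}$. Also, $X$ exceeds its mean by $\nu/4$ with probability at most $e^{-\nu/8}$, and the same bound holds for the lower tail.

### A.1. The Integrality Gap: Proof of Theorem 1, Part 1

**Lemma 1.** *Partitions with property (P1) and permutations with property (P2) exist.*

*Proof.* Identify $\Sigma$ with $[b]\times\mathbb Z_R$. A word $\gamma\in\mathbb Z_R^b$ defines a partition into the blocks $\{(i,\gamma_i+r):i\in[b]\}$, for $r\in\mathbb Z_R$. Choose $n^h$ independent uniform words.

For two words and a given difference of shifts, the size of the intersection is binomial with mean $b/R=t$. By (3), property (P1) fails with probability at most

$$n^{2h}R\,2^{-6t}\le n^{3h}2^{-6t}\le2^{-3t}<1.$$

Now choose the level-one permutations independently and uniformly. There are $\nu=b|\mathcal G_1|=n|U|$ pairs $(G,u)$. For fixed $z$ and $(W_G)$, the events $z(u)\in\pi_{G,u}(W_G)$ are independent, and each has probability at most $1/4$. More than half of them occur with probability at most $e^{-\nu/8}$. The number of choices of $z$ and $(W_G)$ is at most

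$$R^{|U|}2^{R|\mathcal G_1|}=\exp\Big(\nu\Big(\frac{\ln R}{n}+\frac{\ln2}{t}\Big)\Big)<e^{\nu/8}.$$

A union bound gives (P2). ∎

**Lemma 2.** *The instance of Section 5 has relaxation value at most $h+1$ and minimum energy at least $R/16$.*

*Proof.* Let $\mu_u$ be uniform on $[R]\times\{u\}$. On a group $G$, choose $a\in[R]$ uniformly and give each $u$ the label $(\pi_{G,u}(a),u)$. These distributions have the right marginals. Each level contributes at most $1$, and so do the seed cliques together.

Now fix a labeling $\mathbf x$ that respects the seeds. Let $\ell(u)$ be the largest $j\ge1$ for which coordinate $j$ of $x_u$ differs from $u_j$. Put $\ell(u)=0$ if there is none. Let $\phi_j$ be the fraction of $u\in U$ with $\ell(u)=j$. The seed cliques contribute at least $t^h\phi_h\ge R\phi_h$.

Consider $G\in\mathcal G_j$ and put $G'=\{u\in G:\ell(u)=j-1\}$. Assume for now that $|G'|\ge2$. Let $\mathcal F$ be a family of generators that attains $\delta(\Gamma(\mathbf x_G))$.

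For $u\in G'$, let $C_u$ be the set of labels that agree with $x_u$ in coordinates $j-1,\dots,h$. Labels in $C_u$ have coordinate $j$ equal to $u_j$, and they agree with $G$ above coordinate $j$. In particular, the sets $C_u$ are disjoint. Since $\mathcal F$ is connected, some generator in $\mathcal F$ meets both $C_u$ and its complement. Its price is at least $t^{j-1}$. Charge $u$ to one such generator.

We count the charges received by each kind of generator.

- A generator of price $t^{j-1}$ is constant in coordinate $j$. It receives at most one charge.
- A pair of price at least $t^j$ receives at most two charges.
- A pattern of level above $j$ has at most one label that agrees with $G$ above coordinate $j$. It receives at most one charge.
- A level-$j$ pattern of a group other than $G$ receives at most $6t$ charges, by (P1).
- In a pattern $Z(G,a)$, the only label with coordinate $j$ equal to $u_j$ is $(\pi_{G,u}(a),u)$. If $j\ge2$, this label is outside $C_u$, because $\ell(u)=j-1$. If $j=1$, it is in $C_u$ only when it equals $x_u$.

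In the first four cases, the price is at least $t^{j-1}/6$ per charge. For $j\ge2$ we conclude that

$$\delta(\Gamma(\mathbf x_G))\ge\frac{t^{j-1}}6\,(|G'|-1).$$

This inequality is trivial when $|G'|\le1$. The average of $|G'|$ over $\mathcal G_j$ is $b\phi_{j-1}$. Hence level $j$ contributes at least $R\phi_{j-1}/6-1/(6t)$.

For $j=1$, let $z(u)$ be coordinate $0$ of $x_u$. If $|G'|\ge2$ and at most $R/4$ values of $a$ satisfy $Z(G,a)\in\mathcal F$, let $W_G$ be the set of these values. Otherwise put $W_G=\emptyset$. Let $e_G$ count the $u\in G$ with $z(u)\in\pi_{G,u}(W_G)$. We claim that

$$\delta(\Gamma(\mathbf x_G))\ge\frac16\,(|G'|-1-e_G).$$

This is trivial when $|G'|\le1$. If $\mathcal F$ contains more than $R/4$ patterns of $G$, then its price exceeds $tR/4\ge|G'|/4$. In the remaining case, at most $e_G$ charges go to patterns of $G$, and the claim follows from the count above.

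By (P2), the average of $e_G$ is at most $b/2$. Thus level one contributes at least $R(\phi_0-\frac12)/6-1/(6t)$. Adding all contributions and using $t\ge h$ and $R\ge8$, we get

$$E(\mathbf x)\ge\frac R6\Big(\sum_{j=0}^h\phi_j-\frac12\Big)-\frac h{6t}\ge\frac R{12}-\frac16\ge\frac R{16}.\qquad∎$$

**Choice of parameters.** If $\beta_h<256h^2$, the factor in Theorem 1 is less than one and there is nothing to prove. Otherwise put

$$y=\beta_h^{1/h},\qquad t=\lceil16h^2y\rceil,\qquad R=\Big\lfloor\frac{\beta_h}{32h^2}\Big\rfloor\ge8.$$

Then $t^h\ge\beta_h\ge R$. Since $h\le\sqrt t/4$, and $\log_2t\le\sqrt t$ for $t\ge16$,

$$h\log_2(R^2t)\le2h^2\log_2y+h\log_2t\le t/8+t/4.$$

So (3) holds. The clique size is $b=Rt\le\beta_h^{(h+1)/h}\le M$. The number of labels is $R^{h+1}b^h\le\beta_h^{2h+2}\le k$. Since $R\ge\beta_h/(36h^2)$, Lemma 2 gives a gap of at least

$$\frac R{16(h+1)}\ge\frac{\beta_h}{1152h^3}. \tag{6}$$

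This proves part 1.

For the last assertion of the theorem, let $h_0=\lceil\log_2m\rceil$. We have $M^{h_0/(h_0+1)}\ge m/2$, and so $\beta_h\le2\beta_{h_0}$ for all $h\ge h_0$. Therefore some $h\le h_0$ has $\beta_h\ge\beta/2$. ∎

### A.2. Hardness: Proof of Theorem 1, Part 2

Give $[R]^q$ the uniform measure. A *$\rho$-correlated copy* $z'$ of $z$ keeps each coordinate independently with probability $\rho$, and otherwise resamples it. Write $T_\rho f(z)=\mathbb Ef(z')$. The influence of coordinate $j$ on $f$ is $\mathbb E\operatorname{Var}_{z_j}f$. It is convex in $f$. If $f$ takes values in $[0,1]$, then the influences of $T_\rho f$ sum to at most $\max_{s\in\mathbb N} s\rho^{2s}\le1/(1-\rho)$.

**Theorem 4 (Mossel, O'Donnell and Oleszkiewicz [16, Theorem 4.4]).** *For $R\ge2$, $\rho\in(0,1)$ and $\zeta>0$, there is $\kappa>0$ with the following property for all $q$. If $f:[R]^q\to[0,1]$ has mean $a$ and all influences at most $\kappa$, then*

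$$\mathbb E[fT_\rho f]\le\Pr[X\le y,\ Y\le y]+\zeta.$$

*Here $X,Y$ are standard Gaussians with correlation $\rho$, and $\Pr[X\le y]=a$.*

The Gaussian probability satisfies

$$a-\Pr[X\le y,Y\le y]=\frac1{2\pi}\int_\rho^1\frac{e^{-y^2/(1+r)}}{\sqrt{1-r^2}}\,dr\ge\frac{e^{-y^2}}{2\pi}\sqrt{1-\rho}.$$

Put $\rho=1-\varepsilon$ and apply Theorem 4 to $T_\rho F$. We obtain, for each $\eta>0$, a constant $c_\eta>0$ with the following property. For every $\varepsilon\in(0,1)$ there is $\kappa>0$ such that

$$\mathbb E[F(1-T_{\rho^3}F)]\ge c_\eta\sqrt\varepsilon \tag{7}$$

whenever $F:[R]^q\to[0,1]$ has mean in $[\eta,1-\eta]$ and $T_\rho F$ has all influences at most $\kappa$.

**The reduction.** Fix the instance of A.1, which has constant size. We choose small constants $\eta\le1/k$, $\varepsilon$, $\kappa$ and $\xi\le\varepsilon$, in this order.

Given a Unique Games instance, keep the seeds. Create a free variable $(w,u,z)$ for each right vertex $w$, each $u\in U$ and each $z\in[R]^q$. For an edge $e=(v,w)$, let $[e,u,z]$ denote the variable $(w,u,z\circ\sigma_e)$. The energy is $E_1+E_2$, where each clique below has its stated weight multiplied by its probability.

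- For $E_1$, draw an edge $e$ and a uniform $z$. For each group $G$, take the clique $\{[e,u,\pi_{G,u}(z)]:u\in G\}$ with the weight of $G$. The permutations act coordinatewise. For each $u$, join $[e,u,z]$ to the seed of $u$ with weight $1/|U|$.
- For $E_2$, draw a left vertex $v$ from its marginal, and then two independent edges $e,e'$ at $v$. Draw a uniform $z$ and a $\rho^3$-correlated copy $z'$. For each $u$, join $[e,u,z]$ to $[e',u,z']$ with weight $\varepsilon^{-3/4}$.

This is a seeded instance of polynomial size, with the same diversity and with cliques of size at most $b$.

**Completeness.** Let the assignment $a$ have value at least $1-\xi$. Give $(w,u,z)$ the label $(z_{a(w)},u)$. Every group clique receives a pattern, and every seed clique has diversity at most $1$. Hence $E_1\le h+1$.

The two labels in a clique of $E_2$ are at distance at most $1$. They differ with probability at most $2\xi+3\varepsilon$. Hence $E_2\le5|U|\varepsilon^{1/4}$.

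**Soundness.** Suppose that the game has value at most $\xi$, and consider a labeling of energy at most $R$. Let $F_{v,u,l}(z)$ be the probability, over a random edge $e$ at $v$, that $[e,u,z]$ has label $l$. Call $v$ *influential* if some $T_\rho F_{v,u,l}$ has an influence greater than $\kappa$. Call $v$ *decided* if for every $u$ there is a label $x^v_u$ with $\mathbb EF_{v,u,x^v_u}>1-\eta$.

We first bound the probability that $v$ is influential. Let $f_{w,u,l}(z)$ indicate that $(w,u,z)$ has label $l$. For each $w$, list the coordinates with influence at least $\kappa/2$ on some $T_\rho f_{w,u,l}$. This list has size at most $2|U|k/(\kappa\varepsilon)$.

Suppose that coordinate $j$ makes $v$ influential. By convexity, $\sigma_e^{-1}(j)$ is on the list of $w$ for at least a $\kappa/2$ fraction of the edges $e=(v,w)$. Assign $j$ to $v$, and assign to each $w$ a random element of its list, if the list is nonempty. This shows that

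$$\xi\ge\Pr[v\text{ is influential}]\cdot\frac{\kappa^2\varepsilon}{4|U|k}.$$

For small $\xi$, the probability is therefore at most $\eta$.

Distinct labels are at distance at least $1$, so

$$E_2\ge\varepsilon^{-3/4}\,\mathbb E_v\sum_{u,l}\mathbb E[F_{v,u,l}(1-T_{\rho^3}F_{v,u,l})].$$

If $v$ is undecided, then the most likely label of some $u$ has probability in $[\eta,1-\eta]$. By (7), the probability that $v$ is neither decided nor influential is at most $R\varepsilon^{1/4}/c_\eta$. For small $\varepsilon$ this is at most $\eta$. So $v$ is decided with probability at least $1-2\eta$.

Condition on a decided $v$. Each $\pi_{G,u}(z)$ is uniform. Thus each random clique of $E_1$ receives exactly the labels given by $\mathbf x^v$ with probability at least $1-b\eta$. Lemma 2 yields

$$E_1\ge(1-2\eta)(1-b\eta)R/16.$$

As $\eta$ and $\varepsilon$ tend to zero, the ratio between the two cases tends to $R/(16(h+1))$. By (6), it eventually exceeds $\beta_h/(1200h^3)$. ∎

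### A.3. Multiplicative Bound of Algorithm 2: Proof of Theorem 2

**Running time.** For each clique $c$ and each nonempty $A$ with $|A|\le m$, introduce a variable $y_{c,A}\ge0$. Introduce also $z_{c,A,i,l}\ge0$ for $i\in c$ and $l\in A$. Impose

$$\sum_{l\in A}z_{c,A,i,l}=y_{c,A},\qquad\sum_{A\ni l}z_{c,A,i,l}=\mu_i(l),$$

where each $\mu_i$ is a distribution and seeds have their prescribed point masses. Minimize $\sum_{c,A}w_c\delta(A)y_{c,A}$.

A solution of the local relaxation gives a solution of this program by taking $A=\Gamma(\mathbf x_c)$. Conversely, draw $A$ from $y_c$ and then draw each $x_i$ in proportion to $z_{c,A,i,\cdot}$. By monotonicity this does not increase the cost. The two programs thus have the same value, and the new one has polynomial size. Algorithm 1 is implemented by scanning the table.

**Lemma 3 (after [9]).** *One can efficiently sample a hierarchy such that every $A\subseteq\mathcal L$ satisfies $\Delta(A)\ge\operatorname{diam}(A)$ and $\mathbb E\Delta(A)\le8(1+\ln k)\operatorname{diam}(A)$.*

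*Proof.* Rescale so that the least distance is $1$, and take the least $J\ge1$ with $2^J\ge\operatorname{diam}(\mathcal L)$. Draw a uniform $r\in[1/4,1/2]$ and a uniform ordering of the labels. At level $j<J$, assign each label to the first label within distance $r2^j$ of it. Obtain $\mathcal P_j$ by refining $\mathcal P_{j+1}$ according to this assignment. Its parts have diameter at most $2^j$, and $\mathcal P_0$ consists of singletons.

Let $A$ have diameter $D>0$. List the labels as $v_1,\dots,v_k$ by increasing distance to $A$. Suppose that the level-$j$ assignment splits $A$. Let $v_a$ be the first label in the random order whose ball meets $A$. Then $v_a$ precedes $v_1,\dots,v_{a-1}$, an event of probability $1/a$. Its ball does not contain $A$, so $r2^j$ lies in $I_a=[d(v_a,A),d(v_a,A)+D)$. Hence

$$\mathbb E\Delta(A)\le\sum_a\frac1a\sum_j2^{j+1}\,\frac{|I_a\cap[2^{j-2},2^{j-1}]|}{2^{j-2}}\le8D\sum_a\frac1a.\qquad∎$$

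Since $\operatorname{diam}(A)\le\delta(A)$, replacing $\delta$ by $\max(\delta,\Delta)$ increases the cost of the fractional solution by an expected factor of $O(\log k)$. It does not decrease the energy of any labeling.

From now on, fix the hierarchy and assume (4). Fix a clique $c$. Let $\Gamma$ be the label set of a sample from $\mu_c$, and put $\lambda=\mathbb E\delta(\Gamma)$. It suffices to show that the output $\mathbf x$ satisfies

$$\mathbb E\,\delta(\Gamma(\mathbf x_c))=O(R\log^2m)\,\lambda. \tag{8}$$

Put $\epsilon_j=\Pr[\Delta(\Gamma)\ge2^{j+1}]$. If $I$ is a union of level-$j$ nodes, then

$$|\mu_i(I)-\mu_{i'}(I)|\le\epsilon_j\quad\text{for all }i,i'\in c. \tag{9}$$

Also, $2^{j+1}\epsilon_j\le\lambda$ and $\sum_j2^{j+1}\epsilon_j\le2\,\mathbb E\Delta(\Gamma)$.

Let $P$ be the lowest common ancestor of the nodes $p_i$, for $i\in c$. Put $S=0$ if these nodes all coincide, and $S=s(P)$ otherwise.

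**Lemma 4.** $\mathbb ES\le16\,\mathbb E\Delta(\Gamma)\le16\lambda$.

*Proof.* If $S=2^{j+1}$, then some level-$j$ node has mass greater than $\tau$ for one variable of $c$, but not for another. Fix $i_0\in c$, and let $a$ be the largest $\mu_{i_0}$-mass of a level-$j$ node.

If $\tau\ge a+\epsilon_j$, then by (9) no variable of $c$ gives mass greater than $\tau$ to a level-$j$ node. If $\tau<a-\epsilon_j$, then all of them do so for the same node. They do so for no other, because $\tau\ge1/2$. Hence $\Pr[S=2^{j+1}]\le8\epsilon_j$. Multiply by $2^{j+1}$ and sum. ∎

*Remark.* For a diameter diversity, fix one label in each node and give $i$ the label of $p_i$. The clique then costs at most $S$. Lemmas 3 and 4 give the $O(\log k)$ bound mentioned in Section 7.

**Lemma 5.** *If $p_i$ is small, the descent of $i$ reaches a label $x_i$ with $\mu_i(x_i)>1/(4R)$. If all $p_i$, for $i\in c$, equal one small node $p$, then $\mathbb E_\omega\,\delta(\Gamma(\mathbf x_c))\le4R\lambda$.*

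*Proof.* We have $H_i(\emptyset)=0<\omega$ and $H_i(\mathcal L^{p_i})>1/4\ge\omega$. The descent maintains two conditions: the prefix just before the current node has $H_i<\omega$, and the prefix ending with that node has $H_i\ge\omega$. So a suitable child always exists. At a leaf, the two conditions give the first claim.

For the second claim, (1) bounds $\delta(\Gamma(\mathbf x_c))$ by the sum of the distances between consecutive labels of $\Gamma(\mathbf x_c)$. Let $x_i<x_{i'}$ be consecutive, with lowest common ancestor $Q$. Let $I$ be the prefix that ends with the child of $Q$ containing $x_i$. The descent of $i$ entered this child, and that of $i'$ passed it. Therefore

$$H_{i'}(I)<\omega\le H_i(I).$$

Different consecutive pairs give different prefixes. Moreover, $d(x_i,x_{i'})=s(Q)$ equals the distance from the last label of $I$ to the next label.

Now fix a nonempty proper prefix $I$, and let this last distance be $2^{j+1}$. Then $I$ is a union of level-$j$ nodes. By (9), the displayed event occurs for some $i,i'\in c$ with probability at most $4\epsilon_j$. So $I$ contributes at most $4\cdot2^{j+1}\epsilon_j\le4\lambda$. There are fewer than $R$ such prefixes. ∎

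The next lemma is the only place where the formula for $\beta$ is used.

**Lemma 6.** *If $p$ is large, then $s(K(p))\le R\,s(p)$.*

*Proof.* Otherwise, no ancestor of scale at most $Rs(p)$ is good. Start with $Q_0=p$. While $s(Q_a)\le Rs(p)$, let $Q_{a+1}$ be an ancestor that violates (5) for $Q_a$. It is a proper ancestor, so the process ends at some $Q_h$ with $h\ge1$ and $s(Q_h)>Rs(p)$.

Each step multiplies the scale by at most $g=m/R$. Hence $(m/R)^h>R$, which gives $M^{h/(h+1)}>R$. Multiplying the violated inequalities gives

$$k\ge|\mathcal L^{Q_h}|>R^{2h}\,\frac{s(Q_h)}{s(p)}\,|\mathcal L^p|>R^{2h+2}.$$

Thus $\beta_h>R\ge\beta$, a contradiction. ∎

**Lemma 7.** *Let $\mathcal K$ be a nonempty family of at most $m$ good nodes of scale $f$, and let $X$ be the set of their representatives. If $A$ meets every node of $\mathcal K$, then*

$$\delta(A\cup X)\le7R\max(\delta(A),f).$$

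*Proof.* Let $s$ be the least of $f,2f,4f,\dots$ that is at least $\delta(A)$. Then $s\le2\max(\delta(A),f)$. It suffices to attach $X$ to $A$ at a total cost of at most $3Rs$.

Each representative is within distance $f$ of $A$. If $s>gf$, attaching them one at a time costs at most $mf=Rgf<Rs$. So assume that $s\le gf$.

At the end of stage $s$, fewer than $Rs/f$ nodes of $\mathcal K$ lack a representative. Otherwise, one label of $A$ from each of them would form a set that the algorithm could still select. Attaching the eventual representatives of these nodes costs at most $Rs$.

Each other node of $\mathcal K$ took its representative from a set $Z$ selected at a stage $s_Z\le s$. Let $\mathcal Z$ be the family of these sets. Let $Q$ be the highest node of scale at most $s$ that contains $A$. It exists by (4), and either $s(Q)=s$ or $Q$ is the root. It contains every node of $\mathcal K$. Each $Z\in\mathcal Z$ meets $\mathcal L^Q$ and has $\Delta(Z)\le s$, so $Z\subseteq\mathcal L^Q$.

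By (5), every good node of scale $f$ under $Q$ has at least $|\mathcal L^Q|f/(R^2s)$ labels. There are therefore at most $R^2s/f$ such nodes. Each $Z\in\mathcal Z$ served at least $Rs_Z/f$ of them, and no node was served twice. It follows that

$$\sum_{Z\in\mathcal Z}s_Z\le Rs.$$

Attaching $Z$ to $A$ costs at most $\delta(Z)+f\le2s_Z$. These sets thus cost at most $2Rs$ in total. ∎

**Lemma 8.** *Consider at most $m$ subsets of $\mathcal L^P$, each of which $\Gamma$ meets with probability at least $\alpha>0$. Some $A\subseteq\mathcal L^P$ meets all of them and has*

$$\delta(A)\le\frac{4\ln(2m)}{\alpha}\,(\lambda+s(P)).$$

*Proof.* Take $\nu=\lceil\ln(2m)/\alpha\rceil$ independent copies of $\Gamma$. Let $A$ be their union, intersected with $\mathcal L^P$. By (2) and monotonicity, $\mathbb E\delta(A)\le\nu(\lambda+s(P))$. The set $A$ meets all the subsets with probability at least $1-me^{-\alpha\nu}\ge1/2$. Conditioning on this event at most doubles the expectation, and $\nu\le2\ln(2m)/\alpha$. ∎

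**Proof of (8).** Condition on $\tau$. Suppose first that $S=0$. If the common node is large, the clique receives a single label. If it is small, Lemma 5 bounds the expected cost by $4R\lambda$.

Now suppose that $S>0$. Fix $\omega$, and put $\Lambda=4\ln(2m)(\lambda+S)$. The minimal nodes among the $p_i$ are disjoint, so there are at most $m$ of them. Lemma 8 with $\alpha=1/2$ gives a set $A\subseteq\mathcal L^P$ that meets every $\mathcal L^{p_i}$ and has $\delta(A)\le2\Lambda$. We add the labels of $\mathbf x_c$ to $A$ in four classes.

1. *The node $p_i$ is small.* These variables use at most $m$ labels, all in $\mathcal L^P$. By Lemma 5, each belongs to $\Gamma$ with probability at least $1/(4R)$. Lemma 8, applied to singletons, bounds their diversity by $4R\Lambda$. Attaching them costs at most $4R\Lambda+S$.
2. *The node $p_i$ is large and $s(K(p_i))>S$.* Then $K(p_i)=K(P)$, so only one label occurs. By Lemma 6, attaching it costs at most $RS$.
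3. *The node $p_i$ is large and $s(K(p_i))\le S/m$.* At most $m$ labels occur, each within distance $S/m$ of $A$. They cost at most $S$.
4. *The node $p_i$ is large and $S/m<s(K(p_i))\le S$.* At most $\log_2(2m)$ scales occur, with at most $m$ nodes at each. By Lemma 7 and (1), each scale costs at most $14R\Lambda$.

The total is $O(R\log^2m)(\lambda+S)$. Lemma 4 now gives (8). Summing over the cliques and using $R\le2\beta$ proves Theorem 2. ∎

### A.4. Restricted Access: Proof of Theorem 3

Split the labels into $n=R^2$ classes of size $q$, where $q=2$ in part 1 and $q=R$ in part 2. For $|A|\ge2$, let $D(A)=1$ if $A$ lies in one class, and $D(A)=R$ otherwise. Let $Z$ contain one uniform label from each class, chosen independently. For $|A|\ge2$, define

$$\delta_0(A)=D(A)+\min\{n,\ |A|\},$$

$$\delta_Z(A)=D(A)+\min\{n,\ |A\setminus Z|+\min(|A\cap Z|,6R)\}.$$

Both functions are zero on smaller sets. In each, the first term is a diameter diversity, and the second is monotone and subadditive. So both are diversities. They have the same induced metric, equal to $3$ within a class and $R+2$ between classes.

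The instance has one free variable per class, joined with weight $1/R$ to a fixed seed in that class. One clique of weight $1$ contains all the free variables. Under $\delta_Z$, the labeling given by $Z$ has energy at most $3n/R+7R=10R$.

Say that a variable *stays* if its label is in its own class. If at most half of the variables stay, the seed cliques cost at least $R^2/2$, under either diversity.

**Part 1.** The generated labelings are independent of $Z$. Consider one in which more than half of the variables stay, and let $A$ be the set of labels of those variables. Each label of $A$ lies outside $Z$ independently with probability $1/2$. Hence $|A\setminus Z|\ge n/8$, except with probability at most $e^{-n/16}=e^{-k/32}$.

By a union bound, with probability at least $1/2$ every generated labeling has energy at least $R^2/8$. For some $Z$, the expected energy of the output is therefore at least $R^2/16$. The ratio is at least $R/160\ge\sqrt k/230$.

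**Part 2.** If $|A|\le n$, then $|A\cap Z|$ is a sum of independent indicators with mean at most $R$. So $\delta_Z(A)\ne\delta_0(A)$ with probability at most $2^{-6R}$. The same bound holds for $|A|>n$, because agreement on a fixed subset of size $n$ forces agreement on $A$.

Fix the random choices of the algorithm. Run it with answers from $\delta_0$, stopping if it attempts more than $2^R$ queries. Count the label set of its output on the large clique as one further query. With probability at least $1-(2^R+1)2^{-6R}\ge1/2$, the two diversities agree on all these sets. In that event the algorithm returns the same labeling for $\delta_Z$, with the same energy.

Under $\delta_0$, every labeling has energy at least $R^2/2$, since the variables that stay use distinct labels. Averaging over the random choices, some $Z$ gives expected energy at least $R^2/4$. The ratio is at least $R/40$. ∎
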